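# A DUAL SIMPLEX ALGORITHM WITH A LINEAR EXPECTED NUMBER OF PIVOTS FOR THE RANDOM ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

Abstract. – *We give a randomized dual network simplex algorithm, with one artificial node and n artificial edges, which solves the n by n assignment problem with i.i.d. exponential costs in $\Theta(n)$ pivots on average. With a restart after $n^2$ pivots, the $O(n)$ bound also holds for i.i.d. uniform costs. The proof rests on an error bound for the dual of the random problem whose rate does not depend on n.*

Keywords : Assignment; dual simplex method; parametric pivoting; random costs; error bounds; average behavior.

Résumé. – *Nous donnons un algorithme dual du simplexe randomisé, avec un sommet et n arcs artificiels, qui résout en $\Theta(n)$ pivots en moyenne le problème d'affectation de taille n à coûts exponentiels i.i.d. Avec un redémarrage après $n^2$ pivots, la borne $O(n)$ vaut aussi pour des coûts uniformes i.i.d.*

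Mots clés : Affectation; méthode duale du simplexe; pivotage paramétrique; coûts aléatoires; comportement moyen.

The signature algorithms of Balinski [3, 4], Goldfarb [12] and Akgül [1], and the forest algorithm of Akgül and Ekin [2], need $O(n^2)$ pivots in the worst case. An average of $O(n\log n)$ is derived in [4] and [2] from the "equally likely signature model". That model is an assumption about the steps of the algorithm and is not deduced from a distribution of costs.

For random costs, Karp [13] gave an algorithm with expected time $O(n^2\log n)$. Brunsch *et al.* [7] bounded the expected number of augmentations of the successive shortest path method on general networks. Borgwardt's average-case analysis of the simplex method [6] needs a random constraint matrix, and the bounds of Black *et al.* [5] for 0/1 polytopes count only nondegenerate pivots.

Here we show that, for independent exponential or uniform costs, a simplex method can do better than the predicted $n\log n$: **a linear expected number of pivots is enough** (Theorems 1 and 3). We know of no earlier linear bound. Every pivot is counted, and no rule started from the same basis can improve the order. The result concerns pivots, not running time, and the constant given by the proof is very large.

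Like the variation in [2, Section 4], the algorithm starts from row minima and an artificial root, and it keeps a dual feasible forest. The difference is that the imbalance is spread over all the columns, through artificial edges whose capacities shrink to zero. The leaving edge is chosen by the parametric rule of Gass and Saaty [11]. A related path, with a quadratic penalty on the imbalance, was used by Chapel *et al.* [8].

## 1. PRELIMINARIES

The assignment problem has $n\ge2$ rows $i$, as many columns $j$, and costs $c_{ij}$. Its optimal value is OPT. For a vector $q$ of column **prices**, let
$$u_i=\min_j\,(c_{ij}+q_j),\qquad w_{ij}=c_{ij}+q_j-u_i,\qquad D(q)=\sum_iu_i-\sum_jq_j .$$
By duality, $\operatorname{gap}(q)=\mathrm{OPT}-D(q)\ge0$, and the set $Y$ of vectors with gap zero is nonempty. We write $\operatorname{dist}(q,Y)$ for the $\ell_1$ distance from $q$ to $Y$. The letter $C$ denotes absolute constants.

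Until Section 6, the costs are independent and exponential with mean $n$; the mean only fixes the unit. Then $\mathbf E\,\mathrm{OPT}=n\sum_{l\le n}l^{-2}<2n$ [14, 16].

The algorithm draws the following numbers, independently of each other and of the costs:

- $a_j$ with the logistic distribution function $1/(1+\exp(-x))$, for each column;
- $k_j$ uniform on $[2,3]$, for each column;
- one number $t$ uniform on $[0,1]$.

We add a root $r$ and an **artificial edge** $(j,r)$ with flow $z_j$ and cost $a_j$ for each column. The other edges are **real**. For $s\ge0$, the problem AP$(s)$ is to minimize $\sum c_{ij}x_{ij}+\sum a_jz_j$ subject to
$$\sum_jx_{ij}=1,\qquad \sum_ix_{ij}-z_j=1,\qquad x\ge0,\qquad s(t-k_j)\le z_j\le s(t+k_j).$$
It is always feasible, and AP$(0)$ is the assignment problem. With $\tau=1/s$, its dual amounts to maximizing $\tau D(q)-\Phi_t(q)$, where
$$\Phi_t(q)=\sum_j\big(k_j|q_j-a_j|+t(q_j-a_j)\big).$$
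The function $\Phi_t$ is nonnegative, vanishes at $a$, and is 4-Lipschitz for the $\ell_1$ norm.

A **basis** is a spanning tree of the extended graph, together with a sign for each artificial edge outside the tree. Such an edge carries $z_j=s(t\pm k_j)$. The potentials of the basis are defined by $u_i-q_j=c_{ij}$ on real tree edges and $q_j=a_j$ on artificial tree edges. The basis is dual feasible if all $c_{ij}+q_j-u_i$ are nonnegative and each sign agrees with that of $q_j-a_j$.

## 2. THE ALGORITHM

Let $e$ be a tree edge and $S$ the set of nodes that it separates from $r$. Suppose that $S$ has $L$ columns and $L+m$ rows. The number $m$ is read from the column signature of the subtree on $S$, since $m=1+\sum_{j\in S}(\deg j-2)$. By flow conservation, $e$ is at a bound exactly when
$$m=s(\kappa+tL),\qquad \kappa=\sum_{j\in S}\pm k_j . \tag{1}$$
The signs are those of the basis. If $e$ is artificial, its own column takes the sign of the bound in question.

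**begin**
  $s\leftarrow n$
  form the tree from all artificial edges and, for each row $i$, the edge minimizing $c_{ij}+a_j$
  **while** (1) has a solution in $(0,s)$ for some tree edge **do**
    let $s$ be the largest such solution, and $e$ its edge
    **cut:** delete $e$, leaving it at its bound
    **shift:** add $\Delta\operatorname{sign}(m)$ to all potentials in $S$, with $\Delta$ as large as dual feasibility allows
    **link:** add the edge that blocks the shift
  **end** {while}
  set $s=0$ and return the flow of the basis
**end**

A cut, a shift and a link make one **pivot**, an ordinary pivot of the dual simplex method with bounded variables. Artificial edges may re-enter the tree. The choice of the leaving edge does not look at the costs.

LEMMA 1: *Almost surely, the following hold.*

(i) *The algorithm returns an optimal assignment. Every pivot occurs at some $\tau\le4n$ and increases $D$ by $|m|\Delta>0$.*

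(ii) *Between pivots, the price vector $q(\tau,t)$ is the unique maximizer of $\tau D-\Phi_t$.*

(iii) *A basis is visited if and only if it is dual feasible and is primal feasible for some $s>0$.*

*Proof:* Almost surely no cycle has zero signed cost, so no basis is dual degenerate. Also $1,k_1,\dots,k_n$ are rationally independent. Hence the finitely many lines
$$m\tau=\kappa+tL \tag{2}$$
of the $(\tau,t)$ plane, indexed by $|m|\le n$ and a nonempty signed set of columns, are distinct. Almost surely, the horizontal line at height $t$ is none of them and avoids their intersections.

Two edges of one tree cannot have both the same $m$ and the same nonempty set of columns in $S$. An edge with $L=0$ always carries flow 1. So, for each $s>0$ and each basis, at most one tree edge is at a bound, and this edge has $m\ne0$.

The initial basis is optimal for all $s\ge n$. By the preceding paragraph, each pivot is a nondegenerate step of parametric linear programming, and it gives a basis that is optimal on the next interval of $s$. Inside that interval the basis is primal and dual nondegenerate, so it is the only optimal basis. Conversely, a basis that is feasible for some $s>0$ is feasible on an interval. This proves (ii) and (iii).

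The last basis is still feasible at $s=0$, where its flow is integral. Finally, (2) gives $\tau\le4n$, and a shift changes $\sum u_i-\sum q_j$ by $|m|\Delta$. □

## 3. AVERAGE BEHAVIOR

Let $N$ be the number of pivots.

THEOREM 1: *For independent exponential costs with mean $n$, we have $n/4\le\mathbf EN\le Cn$. The expectation is over the costs and the random choices of the algorithm.*

We first bound $N$ by the total movement of the prices. Conditioning on a basis, as we do next, goes back to [10]. A related charging of steps to progress appears in [7].

LEMMA 2: $\mathbf EN\le 3n+2\,\mathbf E\sum_{\rm pivots}L\Delta$.

*Proof:* Fix $k$, $t$ and a basis $B$ that is primal feasible for some $s>0$ but not for all small $s$. These data determine the leaving edge, $S$, $L$ and $m$. Fix also the costs of the tree edges, and hence the potentials.

By Lemma 1 (iii), $B$ is visited exactly when each remaining cost lies in a given half-line. Conditionally on this event, those costs are independent. The reduced cost of a real edge then stochastically dominates an exponential variable of rate $1/n$. For an artificial edge, $|q_j-a_j|$ dominates one of rate 1, because the logistic law has hazard rate at most 1 in both directions.

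At most $n(L+|m|)$ real edges and $L$ artificial edges can block the shift. So the conditional mean of $\Delta$ is at least $1/(2L+|m|)$. Summing over $B$,
$$\mathbf EN\le\mathbf E\sum_{\rm pivots}(2L+|m|)\Delta .$$

By Lemma 1 (i), $\sum|m|\Delta=\operatorname{gap}(a)$. At the prices $a$ we have $\Pr(u_i<-x)\le\mathbf E(-x-a_1)_+\le\exp(-x)$. Hence $\mathbf Eu_i\ge-1$ and
$$\mathbf E\operatorname{gap}(a)\le3n.\qquad\square \tag{3}$$

LEMMA 3: *Let $q^\circ\in Y$ and $q=q(\tau,t)$. Then $\operatorname{gap}(q)\le4\|a-q^\circ\|_1/\tau$, and*
$$\|q-q^\circ\|_p^p\le5\|a-q^\circ\|_p^p\quad(p=1,2),\qquad\|q-q^\circ\|_\infty\le\|a-q^\circ\|_\infty .$$

*Proof:* Comparing $q$ with $q^\circ$ in Lemma 1 (ii) gives $\tau\operatorname{gap}(q)\le\Phi_t(q^\circ)$, which is the first claim.

Put $f=q-q^\circ$. If $\mu$ is an optimal assignment and $w^\circ$ denotes reduced costs at $q^\circ$, then
$$\operatorname{gap}(q)=\sum_i\max_j\big((f_{\mu(i)}-f_j)_+-w^\circ_{ij}\big).$$
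For $v\ge0$ let $J=\{j:f_j>v\}$. Lowering the prices in $J$ by a small common amount does not increase the gap, so it cannot decrease $\Phi_t$. A column of $J$ with $q_j>a_j$ decreases $\Phi_t$ at rate at least 1. Any other column of $J$ increases it at rate at most 4 and has $a_j-q_j^\circ>v$. Therefore
$$|J|\le5\,|\{j:a_j-q^\circ_j>v\}|.$$
The same argument applies to $\{j:f_j<-v\}$. These two tail bounds give the remaining claims. □

For $T>0$, let $H_T$ be the sum of $L\Delta$ over the pivots with $T<\tau\le2T$, and let
$$G_T=\Phi_t(q(2T,t))-\Phi_t(q(T,t)).$$
The next lemma is the reason for the parameter $t$.

LEMMA 4: *For almost all $c,a,k$ and every $q^\circ\in Y$,*
$$\Big(\int_0^1H_T\,dt\Big)^2\le10\,\|a-q^\circ\|_1\int_0^1G_T\,dt .$$

*Proof:* The lines (2) cut the rectangle $[T,2T]\times[0,1]$ into cells, and the optimal basis is constant on each cell. Call a non-horizontal segment between two cells a **wall** if the basis changes across it. Each wall corresponds to one pivot, with fixed $L,m,\Delta$. Let $\tau_W$ and $t_W$ be the lengths of the two projections of a wall $W$. By (2), $|m|\tau_W=Lt_W$. Clearly
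$$\int_0^1H_T\,dt=\sum_WL\Delta\,t_W .$$

On a wall, both price vectors maximize $\tau D-\Phi_t$. So the pivot increases $\Phi_t$ by $\tau|m|\Delta$, and
$$\sum_W|m|\Delta\,t_W\le\frac1T\int_0^1G_T\,dt .$$

For fixed $\tau$, the sum $\sum_jq_j(\tau,t)$ is nonincreasing in $t$, as one sees by adding the optimality inequalities for two values of $t$. It jumps by $L\Delta$ across a wall. By Lemma 3,
$$\sum_WL\Delta\,\tau_W\le\int_T^{2T}\sum_j\big(q_j(\tau,0)-q_j(\tau,1)\big)\,d\tau\le10\,T\,\|a-q^\circ\|_1 .$$
Since $(L\Delta t_W)^2=(|m|\Delta t_W)(L\Delta\tau_W)$, the Cauchy–Schwarz inequality completes the proof. □

It remains to show that $G_T/n$ decays as $T$ grows. This follows from an error bound which does not refer to the algorithm. We prove it in Sections 4 and 5.

THEOREM 2: *For independent exponential costs with mean $n$, there is a vector $q^\circ\in Y$, depending only on the costs, with $\mathbf E\|q^\circ\|_2^2\le Cn$ and the following property. Let $1/\varepsilon$ be a sufficiently large even integer and let $n\ge\varepsilon^{-500}$. With probability at least $1-C\varepsilon$, every $q$ with $\operatorname{gap}(q)\le\varepsilon^{230}n$ satisfies*
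$$\operatorname{dist}(q,Y)\le5\sqrt\varepsilon\,\big(n+\|q-q^\circ\|_2^2\big).$$

*Proof of Theorem 1:* Comparing $q(2T,t)$ with $a$ in Lemma 1 (ii) gives $G_T\le2T\operatorname{gap}(a)$. So $\mathbf EG_T\le6Tn$ by (3).

Comparing it instead with any $g\in Y$ gives $\Phi_t(q(2T,t))\le\Phi_t(g)$. Hence $G_T\le4\operatorname{dist}(q,Y)$, where $q=q(T,t)$.

Let $T\le4n$ exceed a large constant, and let $1/\varepsilon$ be the largest even integer not above $T^{1/600}$. Then $n\ge\varepsilon^{-500}$. Lemma 3 gives $\mathbf E\|q-q^\circ\|_2^2\le Cn$ and
$$\Pr\big(\operatorname{gap}(q)>\varepsilon^{230}n\big)\le C/(T\varepsilon^{230})\le C\varepsilon .$$
Thus the bound of Theorem 2 applies to $q$ outside an event of probability at most $C\varepsilon$. On that event we use $\operatorname{dist}(q,Y)\le\sqrt n\,\|q-q^\circ\|_2$ and the Cauchy–Schwarz inequality. We obtain $\mathbf EG_T\le C\sqrt\varepsilon\,n$.

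So $\mathbf EG_T\le Cn\min(T,T^{-1/1200})$ for all $T\le4n$. By Lemma 4,
$$\mathbf EH_T\le\big(10\,\mathbf E\|a-q^\circ\|_1\cdot\mathbf EG_T\big)^{1/2}\le Cn\min(T^{1/2},T^{-1/2400}).$$
The sum over $T=2^l\le4n$, $l\in\mathbb Z$, is at most $Cn$. Lemma 2 now gives the upper bound.

For the lower bound, note that given $a$ the rows choose their initial columns independently, with common probabilities $p_j$. By convexity, the expected number of columns left without a real edge is $\sum_j(1-p_j)^n\ge n(1-1/n)^n\ge n/4$. Each of them needs a pivot, whatever the rule. □

## 4. THE OPTIMAL TREE

Set aside the last column and call it $*$. On the remaining graph, consider the transportation problem with supplies $n-1$ and demands $n$. Its feasible bases are the spanning trees with column signature $(2,\dots,2)$, and none is degenerate. So, almost surely, exactly one such tree $\mathcal T$ is dual feasible.

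Let $u^\circ,q^\circ$ be its potentials, and put $q^\circ_*=\max_i(u_i^\circ-c_{i*})$. Attaching $*$ to the maximizing row gives a dual feasible tree with signature $(2,\dots,2,1)$. Such a tree is strongly feasible and hence optimal [2, Lemma 1]. Thus $q^\circ\in Y$.

List the $2n-1$ potentials of $\mathcal T$ in decreasing order, normalized so that the middle one is zero. The first belongs to a row. Call this row 0 and root $\mathcal T$ there. Each column $b\in\{1,\dots,n-1\}$ has one child row, which we also call $b$, and one parent row $p(b)$. From now on, a **node** is such a pair $b\ge1$, and depths and ancestors refer to $p$.

The change of variables in the next proof, and its use of ordered potentials, follow Mordant [15]; see also D'Ambrosio [9]. The count of trees is in the spirit of Pitman [17].

LEMMA 5: *On an extension of the probability space, there are row labels $U_b$ and column labels $V_b$, in the same order as the potentials, with the following properties.*

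(i) *$U_0=1$. For $b\ge1$ the pairs $(U_b,V_b)$ are independent, $U_b$ is uniform on $(0,1)$, and $V_b$ is uniform on $(0,U_b)$.*

(ii) *Let $d(v)=|\{x\ge0:U_x>v\}|$. For any set $Z$ of nodes and any rows $x_b$,*
$$\Pr\big(p(b)=x_b\ \forall b\in Z\mid\text{labels}\big)\le(|Z|+1)\prod_{b\in Z}\frac{\mathbf 1\{U_{x_b}>V_b\}}{d(V_b)} .$$

(iii) *There are independent exponential variables $\eta_{xb}$ with mean $n$, one for each row $x$ and column $b\neq *$, such that $w^\circ_{xb}=(q_b^\circ-u_x^\circ)_++\eta_{xb}$ off the tree. They are independent of the tree, its potentials and the labels.*

(iv) *$\mathbf E\|q^\circ\|_2^2\le Cn$. With probability $1-O(n^{-2})$, all $|u_i^\circ|$ and $|q^\circ_j|$ are at most $C\log n$.*

*Proof:* The map from tree costs to potentials, modulo a common shift, is unimodular. Integrating out the other costs shows that the tree and its potentials have density proportional to
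$$\exp\Big(-\frac1n\sum_{i,\ j\ne*}(u_i-q_j)_+\Big)$$
on the set where each tree edge has its row above its column. Lack of memory gives (iii), with auxiliary variables $\eta$ on the tree edges.

Let $\alpha_l$ be the number of rows among the first $l$ entries of the list, and $\nu_l$ the number of columns after them. The sum in the exponent equals $\sum_l\alpha_l\nu_l\,(\text{spacing number }l)$. Hence, given the order and the tree, the spacings are independent exponentials with means $n/(\alpha_l\nu_l)$. Moreover, each admissible order and tree has probability proportional to $\prod_l1/(\alpha_l\nu_l)$.

Fix an order in which row 0 is first and each row $b$ precedes column $b$. Let $d_b$ be the number of rows above column $b$. In the **independent model**, each $p(b)$ is chosen independently and uniformly among these rows. The true conditional law of $p$ is this model conditioned on having no cycle. We claim that, in the independent model,
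$$\Pr(\text{no cycle of }p\text{ avoids }Z)\le(|Z|+1)/n,\quad\text{with equality if }Z=\varnothing. \tag{4}$$

To see this, go down the list and reveal $p(b)$ on reaching a column $b\notin Z$. Let $A$ count the listed rows whose chain of revealed pointers ends in $Z\cup\{0\}$. Once a cycle appears, set $A=0$ for good. Suppose that $A'$ chains end in $b$ when its column is reached. Then $A$ increases by $A'$ with probability $A/d_b$, drops to zero with probability $A'/d_b$, and is otherwise unchanged. Its mean is preserved. Listing a row of $Z\cup\{0\}$ adds at most 1, and row 0 adds exactly 1. At the end, $A$ is $n$ times the indicator of the event in (4). This proves the claim.

By (4), the order admits $\frac1n\prod_bd_b$ trees. Since $\prod_l\alpha_l=(n-1)!\prod_bd_b$, its probability is proportional to $\prod_l1/\nu_l$. Labels with the law (i) give the same distribution of orders. Indeed, $-\ln U_b$ and $-\ln(V_b/U_b)$ are independent exponentials of rate 1, so each of the $\nu_l$ unfinished pairs is equally likely to supply the next entry. We may therefore sample the labels conditionally on the order. This gives (i), and (4) gives (ii).

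Finally, $\alpha_l\ge l/2$ and $\nu_l\ge(2n-1-l)/2$. So spacing number $l$ has conditional mean at most $4/\min(l,2n-1-l)$. By Minkowski's inequality, the $l$-th potential from either end has $L^2$ norm at most $C\log(2n/l)$, and the squares of these bounds sum to $O(n)$. Also $\mathbf E\exp(\text{sum of the spacings}/8)\le Cn$. Lastly, $|q_*^\circ|\le\max_i|u_i^\circ|+\min_ic_{i*}$, and this minimum is exponential of rate 1. These bounds give (iv). □

For the rest of the proof of Theorem 2, put
$$R=\varepsilon^{-1},\quad\delta=\varepsilon^2,\quad\theta=\varepsilon^3,\quad h=\varepsilon^{-7},\quad\Lambda=\varepsilon^{-29},\quad K=\varepsilon^{-34},\quad M=\varepsilon^{-105},\quad\xi=\varepsilon^{110}.$$
An event is **likely** if it has probability $1-O(\varepsilon)$.

A node $b$ is **high** if $U_b\ge\theta$ and **low** if $V_b<\theta$; it may be both. The **stem** of a node $b$ of depth at least $h$ is $\{b,p(b),\dots,p^{h-1}(b)\}$. Such a node is **typical** if it is high and its stem contains at least $\theta h/2$ low nodes. Two high nodes are **related** if they have a common ancestor, possibly row 0, within $2h$ steps of each. A node counts as its own ancestor and descendant.

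Given all the $U$'s, averaging Lemma 5 (ii) over the $V$'s replaces its factors by
$$\Pi(b,x)=\frac1{U_b}\int_0^{\min(U_b,U_x)}\frac{dv}{d(v)} .$$
By the definition of $d$, we have $\sum_bU_b\Pi(b,x)\le U_x$.

LEMMA 6: *It is likely that there are at most $\Lambda n$ ordered pairs of related nodes, and that all but $\varepsilon n/2$ nodes are typical.*

*Proof:* By induction, $\sum_{b\text{ high}}\Pi^l(b,x)\le1/\theta$ for every $l\ge0$ and every $x$. Apply Lemma 5 (ii) to the two paths from a related pair to their nearest common ancestor. The expected number of related pairs is then at most $(4h+1)(2h+1)^2n/\theta^2\le C\varepsilon^{-27}n$. Markov's inequality gives the first claim.

By Chebyshev's inequality, it is likely that at most $2\theta n$ nodes are not high. High nodes of depth less than $h$ are pairwise related, so by the first claim there are at most $\sqrt{\Lambda n}$ of them.

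In the independent model, given the $U$'s, each new node met by following pointers is low with conditional probability at least $\theta$. By Lemma 5 (ii) and Chernoff's bound, a given node has a stem with fewer than $\theta h/2$ low nodes with probability at most $h\exp(-\theta h/8)\le\varepsilon^3$. Markov's inequality gives the second claim. □

We next extract many subtrees that are easy both to enter and to leave. The construction uses the heavy-path idea of [18].

LEMMA 7: *When the conclusions of Lemma 6 hold, there are $Q\ge\varepsilon^{30}n$ disjoint subtrees, called* **relays**, *as follows. Each has $h'$ low* **entry** *nodes and $\beta$ high* **exit** *nodes. Each of its exit nodes is a descendant of each of its entry nodes, within $2h$ steps. Moreover,*
$$1\le h'\le\theta h/2,\qquad \delta h'\beta Q\ge2n/\varepsilon . \tag{5}$$

*Proof:* Remove row 0, and cut the tree above every node whose depth lies in one residue class modulo $2h$. Call the parts blocks. For some class, at least half of the typical nodes have an uncut stem.

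High nodes in one block are related. So the blocks with more than $10\Lambda$ high nodes contain at most $n/10$ high nodes altogether. Discard these blocks. At least $n/4$ typical nodes have their stem inside a remaining block.

In this proof, descendants are taken within blocks. Give a node rank $\gamma$ if its number of high descendants lies in $[2^\gamma,2^{\gamma+1})$. There are at most $\ell=1+\log_2(10\Lambda)$ ranks. Each of our stems has at least $h'=\lceil\theta h/(2\ell)\rceil$ low nodes of one rank, and a single rank $\gamma$ serves at least $n/(4\ell)$ of the stems. Put $\beta=2^\gamma\le10\Lambda$.

A node of rank $\gamma$ has at most one child of that rank in its block. So the nodes of rank $\gamma$ form descending paths, and distinct maximal paths have disjoint sets of descendants. For each maximal path with at least $h'$ low nodes, let its descendants form a relay. Take $h'$ low nodes of the path as entries, and $\beta$ high descendants of its last node as exits.

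Each relay contains fewer than $2\beta$ high nodes, and together they contain at least $n/(4\ell)$. Thus $\beta Q\ge n/(8\ell)$. Since $\ell=O(\log(1/\varepsilon))$ and $\delta\theta h=\varepsilon^{-2}$, the stated bounds follow. □

## 5. THE ERROR BOUND

A high price at one node forces high prices at the nodes that it can reach cheaply. We will show that this effect either stays in a small set, where it can be repaired, or spreads through the relays to almost every node.

Form the complete digraph on the nodes, where the arc $x\to b$ has length $w^\circ_{xb}$. Tree arcs $p(b)\to b$ have length zero. Call $x\to b$ **short** if $x$ is high, $b$ is low and $\eta_{xb}\le\delta$. In that case $u^\circ_x>q^\circ_b$, so the arc has length at most $\delta$.

Run Dijkstra's algorithm from $x$ until $K$ nodes are settled or no unsettled node is within distance $R$. The settled nodes form the **ball** $B(x)$, and $\rho(x)$ is the largest of their distances from $x$. The ball is **full** if it has $K$ nodes. We reveal the variables $\eta_{y\cdot}$ only when $y$ is settled.

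The **target** of $x$ is the first relay found in this search to have an entry node that receives a short arc from $B(x)$, with ties broken by index. For a typical node $b$, consider the short arcs from exit nodes into the stem of $b$. The **source** of $b$ is the relay that sends the one with least $\eta$. Targets and sources need not exist. Finally, one relay **points to** another if a short arc goes from an exit of the first to an entry of the second.

LEMMA 8: *It is likely that the following hold.*

(i) *All but $\varepsilon n$ nodes are typical and have a source. At most $\varepsilon n$ nodes have a full ball and no target.*

(ii) *At most $Mn$ ordered pairs of nodes have intersecting balls, a common target or a common source.*

(iii) *For $\varepsilon^{108}n\le l\le Q/4$, every set of $l$ relays points to at least $3l$ relays and is pointed to by at least $3l$ relays.*

*Proof:* We first show that most full balls contain at least $K/2$ high nodes. Let $\Psi=\sum_b\Pi(b,0)$. Given $V_b$, the number $d(V_b)-2$ is binomial with parameters $n-2$ and $1-V_b$. Hence
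$$\mathbf E\Psi=\sum_b\mathbf E\frac1{d(V_b)}\le\mathbf E\frac1{1-V_1}=\frac{\pi^2}6 .$$
So it is likely that $\Psi\le R$ and that at most $2\theta n$ nodes are not high. Condition on such $U$'s. For every $x$,
$$\sum_b\Big(\Pi(b,x)+\frac Rn\Big)\le2R,\qquad\sum_{b\text{ not high}}\Big(\Pi(b,x)+\frac Rn\Big)\le4\theta R ,$$
where the second bound uses $\Pi(b,x)\le1/d(\theta)\le2/n$.

An arc of length at most $R$ is a tree arc or has $\eta\le R$. By Lemma 5, a given out-tree on $K$ nodes consists of such arcs with probability at most $K\prod(\Pi(b,x)+R/n)$, the product being over its arcs. There are at most $4^K$ shapes, and at most $2^K$ ways to mark $K/2$ non-root positions as not high. Summing from the leaves, a given node has a full ball with fewer than $K/2$ high nodes with probability at most
$$K\,8^K(2R)^K(2\theta)^{K/2}=K\big(16\sqrt{2\varepsilon}\big)^K\le\varepsilon^3 .$$
It is therefore likely that there are at most $\varepsilon n/2$ such nodes.

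Now condition on a tree, potentials and labels that satisfy Lemma 6, and fix the relays. Only the $\eta$'s remain random.

(i) By (5), a typical node has no source with probability at most $\exp(-\delta h'\beta Q/n)\le\exp(-2/\varepsilon)$. A search settles $K/2$ high nodes without finding a target with probability at most $\exp(-\delta QK/(2n))\le\exp(-1/\varepsilon)$. Apply Markov's inequality.

(ii) Reveal the search from $x$. Let $A$ consist of the nodes of $B(x)$ and their ancestors within $K-1$ steps, so that $|A|\le K^2$. Run the search from a node $x'\notin A$ until it settles a node of $B(x)$, if it ever does. Up to that moment it reveals only fresh variables.

If the balls intersect, consider the search path from $x'$ to the first node settled in $B(x)$. Its last non-tree arc starts outside $B(x)$, ends in $A$, and has $\eta\le R$. Such an arc is found with probability at most $K^3R/n$. If the balls are disjoint, a common target needs a short arc from a fresh node to one of $h'$ given entries. This has probability at most $Kh'\delta/n$. So the expected number of these pairs is at most
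$$(K^2+K^3R+Kh'\delta)\,n\le2\varepsilon^{-103}n .$$

Unrelated typical nodes have disjoint stems, and hence independent sources. By symmetry, they share a source with probability at most $1/Q$. So the expected number of pairs with a common source is at most $\Lambda n+n^2/Q\le2\varepsilon^{-30}n$. Apply Markov's inequality again.

(iii) Relays point to relays independently, each time with probability $1-\exp(-\delta h'\beta/n)\ge1/(\varepsilon Q)$. For a given $l$ and direction, the probability of failure is at most
$$\binom Ql\binom Q{3l}\exp\Big(-\frac{l(Q-3l)}{\varepsilon Q}\Big)\le\exp\Big(4l\Big(1+\ln\frac Ql\Big)-\frac l{4\varepsilon}\Big)\le\exp(-l),$$
because $Q/l\le\varepsilon^{-108}$. Sum over $l$. □

*Proof of Theorem 2:* The moment bound is Lemma 5 (iv).

Condition on the first $n-1$ columns, on the row to which $*$ is attached, and on $q_*^\circ$. The other $w^\circ_{x*}$ then dominate exponentials with mean $n$. So it is likely that at most $R^2$ nodes $x$ have $w^\circ_{x*}\le R$. Assume this and the conclusions of Lemmas 6 and 8. The rest of the proof is deterministic.

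Let $\operatorname{gap}(q)\le\varepsilon^{230}n$ and $f=q-q^\circ$. If $\|f\|_2^2>n/(4\varepsilon)$, then $\operatorname{dist}(q,Y)\le\sqrt n\|f\|_2\le2\sqrt\varepsilon\|f\|_2^2$ and we are done. So assume $\|f\|_2^2\le n/(4\varepsilon)$.

*Damaged nodes.* For each row $x$ we have $u_x-u_x^\circ=\min_b(w_{xb}^\circ+f_b)$, where $b$ runs over all columns. For a node $x$, put $\sigma_x=f_x-(u_x-u_x^\circ)\ge0$. Then
$$f_b\ge f_x-\sigma_x-w^\circ_{xb}, \tag{6}$$
$$\operatorname{gap}(q)=\sum_{x\ge1}\sigma_x+f_*-(u_0-u_0^\circ). \tag{7}$$
By (7), $\sum\sigma_x\le\operatorname{gap}(q)+2\|f\|_2\le2\varepsilon^{230}n$.

Call $x$ **damaged** if $\sigma_x>\xi$ or $w^\circ_{x*}\le R$. At most $\xi n$ nodes are damaged. A ball, stem or relay is damaged if it contains a damaged node.

Suppose that a set $A$ of nodes is split into $l$ classes, with at most $Mn$ ordered pairs inside classes. By the Cauchy–Schwarz inequality,
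$$|A|^2\le lMn . \tag{8}$$
Classify nodes by a damaged node in their ball. Lemma 8 (ii) and (8) show that at most $\sqrt{\xi M}\,n\le\varepsilon n$ nodes have a damaged ball. In the same way, by Lemma 6, at most $\varepsilon n$ typical nodes have a damaged stem.

*A common level.* Let $\lambda$ be the $\lceil3\varepsilon n\rceil$-th smallest of $f_1,\dots,f_{n-1}$. Then
$$|\lambda|\le\|f\|_2/\sqrt{3\varepsilon n}\le R/2 .$$
Consequently at most $4\|f\|_2^2/R^2\le\varepsilon n$ nodes have $f_x>\lambda+R$.

Let $A^-$ be the set of typical nodes $b$ that have a source, an undamaged stem and $f_b\le\lambda$. Then $|A^-|\ge\varepsilon n$. Let $A^+$ be the set of nodes $x$ that have a target, an undamaged ball and $f_x>\lambda+\rho(x)+\varepsilon$. We claim that $|A^+|<\varepsilon n$.

Suppose not. By (8), the nodes of $A^+$ have at least $\varepsilon^{107}n$ distinct targets, of which at least $\varepsilon^{108}n$ are undamaged. The same holds for the sources of $A^-$.

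By Lemma 8 (iii), a set of $l\ge\varepsilon^{108}n$ relays points to at least $2l$ undamaged relays if $l\le Q/4$, and to more than $Q/2$ of them otherwise. The same holds in the reverse direction. So a chain of $O(\log(1/\varepsilon))$ undamaged relays leads from the target of some $x\in A^+$ to the source of some $b\in A^-$.

This gives a walk from $x$ through $B(x)$, through these relays, and down the stem to $b$. It has at most $2K$ arcs, all its nodes are undamaged, and its length is at most $\rho(x)+O(\delta\log(1/\varepsilon))$. Summing (6) along it,
$$f_b\ge f_x-\rho(x)-O(\delta\log(1/\varepsilon))-2K\xi>\lambda .$$
This contradicts $b\in A^-$ and proves the claim.

*Repair.* Call $x$ **good** if its ball is undamaged, $f_x\le\lambda+R$, and either its ball is not full or $f_x\le\lambda+\rho(x)+\varepsilon$. By the bounds above and Lemma 8 (i), all but $4\varepsilon n$ nodes are good. Write $\operatorname{len}(x,b)$ for distance in the digraph, and define
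$$g_*=\lambda,\qquad g_b=\max\Big\{\lambda,\ \max_{x\text{ good}}\big(f_x-\varepsilon-\operatorname{len}(x,b)\big)\Big\}.$$

Suppose that $g_b>\lambda$, and let $x$ attain the maximum. Then $\operatorname{len}(x,b)<R$, and $\operatorname{len}(x,b)<\rho(x)$ if the ball is full. So $b\in B(x)$, and in particular $b$ is undamaged. Summing (6) along the search path gives $f_b\ge f_x-\operatorname{len}(x,b)-K\xi\ge g_b$. Therefore
$$\lambda\le g_b\le\max(\lambda,f_b)\ \text{ for all }b,\qquad g_x\ge f_x-\varepsilon\ \text{ for good }x. \tag{9}$$

By the triangle inequality, $g_b\ge g_x-w^\circ_{xb}$ for all nodes $x,b$. This also holds for $b=*$, because $g_x>\lambda$ implies $w^\circ_{x*}>R\ge g_x-\lambda$. So all the $\sigma_x$ vanish at the prices $q^\circ+g$. At these prices we also have $u_0-u_0^\circ\ge\lambda=g_*$. By (7) their gap is zero, that is, $q^\circ+g\in Y$.

By (9), $|g_b-f_b|\le\varepsilon$ for all but $8\varepsilon n$ columns, and $|g_b-f_b|\le|f_b|+|\lambda|$ for the others. Hence
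$$\operatorname{dist}(q,Y)\le\varepsilon n+8\sqrt{\varepsilon n}\,\|f\|_2\le5\sqrt\varepsilon\,(n+\|f\|_2^2).\qquad\square$$

## 6. VARIATIONS

Only the smallest costs matter to the algorithm, so the exponential law can be replaced by others. We can also keep a quadratic worst case. In the **guarded** version, ties are broken arbitrarily. If the algorithm has not stopped after $n^2$ pivots, we restart with the forest algorithm of [2], which needs at most $(n-1)(n-2)/2$ pivots.

THEOREM 3: *Let the costs be i.i.d. and nonnegative, with a fixed distribution that has density $1+O(x)$ on some interval $[0,x_0]$, for example the uniform distribution on $[0,1]$. Applied to the costs multiplied by $n$, the guarded algorithm makes $O(n)$ pivots on average, and never more than $3n^2/2$. The implied constant may depend on the distribution.*

*Proof:* The worst-case bound is clear. Let $\omega$ be a large constant times $\log n$. Let $\mathcal E$ be the event that $\max_iu_i-\min_jq_j<\omega$ at every basis of the unguarded run. For exponential costs, Lemma 3 and Lemma 5 (iv) give $\Pr(\mathcal E)=1-O(n^{-2})$.

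On $\mathcal E$, no real edge of scaled cost at least $\omega$ ever becomes tight. So $\mathcal E$ and $N\mathbf 1_{\mathcal E}$ depend only on $a,k,t$ and the truncated costs $\min(c_{ij},\omega)$.

For one truncated cost, write the likelihood ratio of the new law to the exponential law as $1+\zeta$. Under the exponential law,
$$\mathbf E\zeta=0,\qquad|\zeta|=O(\omega/n),\qquad\mathbf E\zeta^2=O(\omega^3/n^3).$$
Let $W$ be the product of these $n^2$ ratios, and let $l=\lceil3\log_2n\rceil$. Then
$$\mathbf EW^l\le\big(1+O(l^2\omega^3/n^3)\big)^{n^2}=O(1).$$
Under the new law, the event $W>2$ therefore has probability at most $2^{1-l}\mathbf EW^l=O(n^{-3})$.

On $\mathcal E$, the guarded algorithm makes at most $3N/2$ pivots. So its mean under the new law is at most $3\,\mathbf EN+\frac32n^2\cdot O(n^{-2})$, where $\mathbf EN$ refers to exponential costs. Theorem 1 completes the proof. □
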